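# The Cost of Excess Rank in Tree Tensor Network Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** TTNS-Sketch fits a tree tensor network state with prescribed ranks to samples of a $d$-dimensional distribution. With the true ranks, about $d^2$ samples suffice. We show that overestimating the ranks can make the sample complexity exponential in $d$. With the Markov sketch function and $q$ excess dimensions on each bond, at least $(cq)^{d-1}$ samples are needed, up to a constant factor. On a path, we find the sketch size that removes this effect. It is of order $nq$, where $n$ is the alphabet size. For the uniform distribution and the Markov sketch function, two excess dimensions always lead to exponential sample complexity, and one does so exactly when $n\le4$.

## 1. Introduction

Given $N$ independent samples from a distribution $p^\star$ on $[n]^d$, the TTNS-Sketch algorithm of Tang, Hur, Khoo and Ying [1] returns an estimate $\hat p_{\rm TS}$ in the form of a tree tensor network state (TTNS). It solves one small linear system for each tensor core. The user supplies a tree, sketch functions, and a target rank for each edge.

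The true ranks are rarely known, and it seems safest to err on the high side. The larger model still contains $p^\star$ and still has $O(d)$ parameters. In this paper, we ask how many samples this precaution costs.

The cost can be exponential. The excess bond dimensions are fitted to sampling noise, and each linear system divides one block of noise by another. These ratios do not shrink with $N$, and the network multiplies $d$ of them.

### 1.1. Comparison with existing guarantees for sketching

The error bounds for TTNS-Sketch and its relatives [1, 2, 3, 4] take the true ranks as input and depend on the smallest retained singular value of the exact sketches. That value is zero when a rank is overestimated. In [1], singular value thresholding is proposed without analysis (Section 5.3), and a numerical blow-up of untruncated Markov sketches is reported (Section 8.2). Large sketches are reported to work well in practice [5]. We know of no earlier bound, in either direction, on how the cost of excess rank depends on $d$.

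### 1.2. Comparison with spectral learning and randomized approximation

On a path, TTNS-Sketch is close to spectral learning of hidden Markov models [6]. Kulesza, Rao and Singh [7] show that *underestimating* the rank can make that method arbitrarily inaccurate. Zhao and Poupart [8] study its dependence on the rank empirically. Spurious modes fitted to noise are also familiar in Padé approximation, as Froissart doublets [9].

Oversampling controls the pseudoinverse of a Gaussian matrix in randomized SVD [10] and in streaming tensor approximation [11, 12], and we borrow that idea. In those works the tensor is fixed and the sketch is random. Here the sketch is fixed, the randomness comes from the samples, and the retained subspace is selected by the same noise that is then inverted.

### 1.3. Main contribution

Let $l$ be the number of left sketch functions on an edge, and let $q$ be the excess rank. Under the conditions stated below, we prove the following.

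1. On a tree of bounded degree, $\|\hat p_{\rm TS}\|_1\gtrsim N^{-1/2}(cnq/l)^{(d-1)/2}$ (Theorem 6). The exponent is the number of edges, even when the depth is logarithmic. A similar bound holds for higher order Markov sketch functions.
2. On a path, if $l\ge Cnq$, then $\|\hat p_{\rm TS}-p^\star\|_1=O(d\sqrt{\log N/N})$ (Theorem 10). The critical sketch size is therefore of order $nq$.
3. For the uniform distribution, the critical size lies between $n(q-1)$ and $(n+1)q+2$, and the Markov sketch function is classified completely (Theorem 12). For fair bits and target rank 2, the sample complexity is $e^{(4\mathrm G/\pi+o(1))d}\approx3.21^d$, where $\mathrm G$ is Catalan's constant. The empirical distribution itself needs only $O(2^d)$ samples.

### 1.4. Outline

Section 2 gives the notation and conditions. Section 3 describes the algorithm through random transfer matrices. Sections 4, 5 and 6 prove the three results. Supporting proofs are in the appendices.

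## 2. Introduction to TTNS-Sketch

### 2.1. Notation for the estimator

Let $T$ be a rooted tree on $[d]$ with maximal degree at most $\Delta$, whose root has exactly one child. As in [1], $\mathcal C(k)$, $\mathcal P(k)$ and $\mathcal L(k)$ are the children, parent and descendants of $k$, and $\mathcal R(k)$ is the complement of $\mathcal L(k)\cup\{k\}$. On a *path*, $\mathcal P(k)=k+1$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|p\|_1=\sum_x|p(x)|$, and $e_i$ for a standard basis vector. The length of a standard Gaussian vector in $\mathbb R^\nu$ is denoted by $\chi_\nu$.

**Definition 1.** (Sketch functions) A recursive left sketch is given by matrices $s_k$ with $l_k$ rows, through
$$H_k(x)=\Big(\bigotimes_{w\in\mathcal C(k)}S_w(x)\Big)\otimes e_{x_k},\qquad S_k(x)=s_kH_k(x).$$
The right sketch is the indicator vector $T_k(x)=e_{x_{W_k}}\in\mathbb R^{m_k}$ of a nonempty window $W_k\subset\mathcal R(k)$, so that $m_k=n^{|W_k|}$. At the root, $T_k=1$. Set $Z_k^\star=\mathbb E_{p^\star}[H_kT_k^\top]$, and let $\hat Z_k$ be the corresponding sample mean.

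**Definition 2.** (TTNS-Sketch) Given target ranks $r_k$, let $\hat U_k$ consist of the first $r_k$ left singular vectors of $\hat Z_k$. At the root, set $\hat U_k=\hat Z_k$. The output $\hat p_{\rm TS}$ is the TTNS with cores
$$\hat G_k=\Big(\bigotimes_{w\in\mathcal C(k)}(s_w\hat U_w)^\dagger\otimes I_n\Big)\hat U_k .$$

This is the algorithm of [1, Section 5.2], and on a path it is TT-RS [2]. The output does not change if any $S_k$ is rescaled or rotated.

The *Markov sketch function* has $S_k=\sqrt n\,e_{x_k}$ and $W_k=\{\mathcal P(k)\}$. On a path, the *$L$-Markov sketch function* has $S_k=n^{|I_k|/2}e_{x_{I_k}}$, with $I_k=\{k-L+1,\dots,k\}\cap[d]$ and $W_k=\{k+1,\dots,k+L\}\cap[d]$.

### 2.2. Conditions on the distribution and the sketch

**Condition 1.** (Bounded conditional probabilities) For all $j$ and $x$,
$$\frac1{Kn}\le p^\star(x_j\mid x_{[d]\setminus\{j\}})\le\frac Kn .$$

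This holds for graphical models of bounded degree with bounded interactions, with or without loops.

**Condition 2.** (Well-conditioned sketch) For non-root $k$, one has $|W_k|\le L$ and $\|S_k(x)\|\le B$. The eigenvalues of $\mathbb E[S_kS_k^\top]$ and $n\,\mathbb E[H_kH_k^\top]$ lie in $[1/K,K]$.

Suppose each $S_k$ depends on at most $L$ variables and has orthonormal entries under the uniform distribution. Then the eigenvalue bounds follow from Condition 1, with $K^{\Delta L+1}$ in place of $K$. This covers both sketch functions above.

**Condition 3.** (Exact recovery) For non-root $k$, let $r_k^\star$ be the rank of the unfolding $p^\star(x_{\mathcal L(k)\cup k};x_{\mathcal R(k)})$. The $r_k^\star$-th singular value of $s_kZ_k^\star$ is at least $\sigma>0$.

This is a quantitative form of the consistency condition in [1]. It implies that $Z_k^\star$ has rank $r_k^\star$. The *excess rank* is $q_k=r_k-r_k^\star\ge0$, and we always take $r_k\le\min(l_k,m_k)$.

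Conditions 1–3 are assumed throughout. Positive constants $c,C$ depend only on $K$ and $L$. Positive constants $c',C'$ may also depend on $\Delta,n,B,\sigma$ and $\max_kl_k$. None depends on $d$ or $N$. We set
$$\varepsilon=\sqrt{\log N/N},\qquad\delta=\log N/\sqrt N,$$
and assume that $N\ge3$ and, for a sufficiently large $C'$,
$$N\ge C'd^2\log^3N.\tag{1}$$
Since $s_k\mathbb E[H_kH_k^\top]s_k^\top=\mathbb E[S_kS_k^\top]$, Condition 2 gives
$$cnI\preceq s_ks_k^\top\preceq CnI.\tag{2}$$

## 3. Main idea of the analysis

### 3.1. Transfer matrices

For a configuration $x$, define row vectors from the leaves upward by
$$\psi_k^x=\Big(\bigotimes_{w\in\mathcal C(k)}\phi_w^x\Big)\otimes e_{x_k}^\top,\qquad\phi_k^x=\psi_k^xM_k,\qquad M_k=\hat U_k(s_k\hat U_k)^\dagger .$$
Contracting the cores gives $\hat p_{\rm TS}(x)=\psi^x_{\rm root}\hat Z_{\rm root}$. A sum over $x$ at node $k$ always runs over $x_{\mathcal L(k)\cup k}$. We track the quantity
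$$a_k=\sum_x\|\phi_k^x\| .$$
If $s_k\hat U_k$ has full column rank, then
$$\phi_k^xs_k\hat U_k=\psi_k^x\hat U_k.\tag{3}$$

Heuristically, the excess columns of $\hat U_k$ behave like a scaled Gaussian matrix. For unit Gaussian entries, their contribution to the right side of (3) has length about $\sqrt q\,\|\psi_k^x\|$, and their contribution to the left side has length about $\sqrt{nl}\,\|\phi_k^x\|$. Summing over the $n$ values of $x_k$ suggests a growth factor of $\sqrt{nq/l}$ per node. The difficulty is that the SVD selects these columns from noise that is neither Gaussian nor isotropic.

### 3.2. Gaussian approximation of one transfer matrix

Fix a non-root $k$ with $m_k\le l_k$, and drop the index. Let $\mathcal U$ and $\mathcal V$ be the column and row spaces of $Z^\star$. We write $\Pi_{\mathcal U}$ and $\Pi_{\mathcal U}^\perp$ for the projections onto $\mathcal U$ and $\mathcal U^\perp$, and likewise for other subspaces. Set
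$$R=\sqrt{Nnm}\,(\hat Z-Z^\star),\qquad\hat Y=\sqrt{Nnm}\,(\hat Z-[\hat Z]_{r^\star}),$$
where $[\hat Z]_{r^\star}$ is the SVD truncation to rank $r^\star$. Let $\hat V$ consist of the right singular vectors of $\hat Z$ numbered $r^\star+1,\dots,r$. These are the first $q$ right singular vectors of $\hat Y$, and the columns of $\hat Y\hat V=\sqrt{Nnm}\,\hat Z\hat V$ lie in the range of $\hat U$.

Call a matrix *regular* if it is a centered Gaussian element of $\mathcal U^\perp\otimes\mathcal V^\perp$ whose covariance on that space has eigenvalues in $[c,C]$. For $J\subset[d]$, let $\mathcal F_J$ be generated by the coordinates in $J$ of all the samples. The next three lemmas are proved in Appendix A.

**Lemma 3.** (Coupling) *From $\mathcal F_J$, $R$ and independent auxiliary randomness, one can construct a matrix $R^J$ that is conditionally Gaussian given $\mathcal F_J$, with the same conditional mean and covariance as $R$. With probability at least $1-C'/N$, the matrix $Y=\Pi_{\mathcal U}^\perp R^J\Pi_{\mathcal V}^\perp$ satisfies*
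$$\|R\|_F+\|Y\|_F\le C'\sqrt{\log N},\qquad\|\hat Y-Y\|_F\le C'\delta.\tag{4}$$
*On this event, the projections onto the first $r^\star$ left and right singular vectors of $\hat Z$ are within $C'\varepsilon$ of $\Pi_{\mathcal U}$ and $\Pi_{\mathcal V}$. Moreover:*

(i) *If $J=\emptyset$, then $Y$ is regular.*

(ii) *On a path with $W_k=\{k+1\}$ and $J=[k]$, the matrix $Y$ is conditionally regular, outside an event in $\mathcal F_J$ of probability at most $C'/N$.*

Let $Q$ be the projection onto $(s\mathcal U)^\perp$. Let $\mu$ be the minimum of $\|QsYv\|$ over unit vectors $v\in\mathcal V^\perp$, with $\mu=\infty$ if $\mathcal V^\perp=0$.

**Lemma 4.** (Gaussian estimates) *Let $Y$ be regular.*

(i) *For a fixed matrix $A$ with $j$ rows, $(\mathbb E\|AY\|^4)^{1/4}\le C\|A\|(\sqrt j+\sqrt m)$.*

(ii) *For all $t>0$, $\mathbb P[\mu\le t]\le C't$.*

(iii) *If $l\ge12m$, then $\mathbb E\mu^{-2}\le C/(nl)$.*

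Call the node *good* if (4) holds and $\mu\ge C'\delta$, for a sufficiently large $C'$. With either coupling in Lemma 3(i)–(ii), a node is good with probability at least $1-C'\delta$. Let $U^\star$ be an orthonormal basis of $\mathcal U$, and set $M^\star=U^\star(sU^\star)^\dagger$. Condition 3 gives $\|M^\star\|\le C'$.

**Lemma 5.** (Structure of the transfer matrix) *At a good node, $s\hat U$ has full column rank, and*
$$\big\|M-M^\star-(I-M^\star s)\,Y\hat V(QsY\hat V)^\dagger\big\|\le C'\delta\sqrt{\log N}\,(1+\mu^{-2}).$$

## 4. Sample complexity lower bound under excess rank

### 4.1. Statement of results

**Theorem 6.** (Exponential growth) *Suppose that every non-root $k$ satisfies*
$$m_k\le l_k,\qquad r_k^\star\le n/2,\qquad q_k\ge4m_k/n,$$
*and that $W_k$ contains a node $j_k$ lying in no $W_w$ with $w\in\mathcal L(k)$. Then, with probability at least $0.99$,*
$$\|\hat p_{\rm TS}\|_1\ge\frac1{n\sqrt N}\prod_{k\ne\rm root}\Big(\frac{cnq_k}{l_k}\Big)^{1/2}.$$

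For the Markov sketch function, $l_k=m_k=n$, and one takes $j_k=\mathcal P(k)$. Since $\|p^\star\|_1=1$, we obtain the following.

**Corollary 7.** (Markov sketch function) *Suppose $r_k^\star\le n/2$ and $q_k\ge q\ge4$ for all non-root $k$. For every $N$ satisfying (1) and $N\le(cq)^{d-1}/(4n^2)$, one has $\|\hat p_{\rm TS}-p^\star\|_1\ge1$ with probability at least $0.99$.*

For example, take the tree graphical model with edge factors $1+\frac12\cos(2\pi(x_i-x_j)/n)$. Its ranks are 3, and $K$ depends only on $\Delta$. Target rank $n$, which suffices to represent every tree graphical model, then requires of order $(cn)^{d-1}$ samples or more.

**Corollary 8.** (Higher order Markov sketch function) *Consider the $L$-Markov sketch function on a path, with $L\ge2$ and $d\ge2L$. Suppose $r_k^\star\le n/2$ and $r_k=\min(r,n^k,n^{d-k})$, where $5n^{L-1}\le r\le n^L$. With probability at least $0.99$,*
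$$\|\hat p_{\rm TS}\|_1\ge c'N^{-1/2}\big(cr/n^{L-1}\big)^{(d-2L+1)/2}.$$

### 4.2. A leave-one-out inequality

We must show that the SVD does not select directions on which the incoming vector sees little noise. The following consequence of Ky Fan's maximum principle does this without any spectral gap.

**Lemma 9.** *Let $u$ be a unit row vector, and let $\|\hat Y-\tilde Y\|_F\le\eta$. Let $\hat V$ and $V_u$ consist of the first $q$ right singular vectors of $\hat Y$ and $(I-u^\top u)\tilde Y$, respectively. Then*
$$\|u\tilde Y\hat V\|^2\ge\|u\tilde YV_u\|^2-4\eta\|\tilde Y\|_F .$$

*Proof.* The matrix $\hat V$ maximizes $\|\hat YV\|_F$ over matrices $V$ with $q$ orthonormal columns. Hence $\|\tilde Y\hat V\|_F\ge\|\tilde YV_u\|_F-2\eta$, and so
$$\|\tilde Y\hat V\|_F^2\ge\|\tilde YV_u\|_F^2-4\eta\|\tilde Y\|_F.$$
The maximality of $V_u$ gives $\|(I-u^\top u)\tilde Y\hat V\|_F^2\le\|(I-u^\top u)\tilde YV_u\|_F^2$. Subtract this from the previous inequality. ∎

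### 4.3. Proof of results

*Proof (of Theorem 6).* Fix a non-root $k$, drop the index, and set $A=\prod_{w\in\mathcal C(k)}a_w$. We use two couplings from Lemma 3. Let $Y$ correspond to $J=\emptyset$, and let $\tilde Y$ correspond to $J=[d]\setminus\{j\}$, where $j=j_k$.

**Step 1: the denominator.** Set $\zeta=\|sY\|+1$. By (2) and Lemma 4(i), $\mathbb E\zeta\le C\sqrt{nl}$. If the node is good for $Y$, then $\|s\hat Y\|\le\zeta$, and (3) gives $\phi^xs\hat Y\hat V=\psi^x\hat Y\hat V$. Hence
$$a_k\ge\zeta^{-1}\sum_x\|\psi^x\hat Y\hat V\|.\tag{5}$$

**Step 2: noise that the descendants have not seen.** From now on $J=[d]\setminus\{j\}$. By the choice of $j$, every $\psi^x$ is $\mathcal F_J$-measurable. Let $\Pi$ project $\mathbb R^m$ onto the functions of $x_W$ whose sum over $x_j$ vanishes. Its kernel has dimension $m/n$.

By Condition 1, the conditional variance of a function of $x_j$ is at least $1/K$ times its variance under the uniform law. Thus, for any test matrix $D$,
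$$\operatorname{Var}(\langle D,R\rangle\mid\mathcal F_J)\ge\frac m{KN}\sum_{i=1}^N\sum_{x_j}\Big(H(y^{(i)})^\top D\Pi\,e_{(x_j,\,y^{(i)}_{W\setminus j})}\Big)^2,$$
where $y^{(i)}$ are the samples. The right side is a quadratic form in $D\Pi$, and by Conditions 1–2 its mean is at least $K^{-L-1}\|D\Pi\|_F^2$.

Set $\kappa^2=K^{-L-1}/2$. By Hoeffding's inequality for the coefficients, the form is at least $\kappa^2\|D\Pi\|_F^2$ for all $D$, outside an event in $\mathcal F_J$ of probability at most $C'/N$. Outside that event, we may enlarge the probability space and write
$$R^J=R'+\kappa G\Pi,$$
where $G$ is a standard Gaussian matrix independent of $(R',\mathcal F_J)$.

Let $u\in\mathcal U^\perp$ be an $\mathcal F_J$-measurable unit row vector. Choose $V_u$ as in Lemma 9, with columns in $\mathcal V^\perp$. Given $\mathcal F_J$, the matrix $V_u$ depends only on $R'$ and $(I-u^\top u)G$, which are independent of $uG$. We have
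$$u\tilde YV_u=uR'V_u+\kappa\,(uG)\Pi V_u.$$
The ranges of $V_u$ and $\Pi$ meet in a space of dimension at least $\nu=q-m/n$, and $\nu\ge3q/4\ge3$. A noncentral chi variable stochastically dominates a central one, so $\xi_u:=\|u\tilde YV_u\|$ dominates $\kappa\chi_\nu$. Therefore
$$\mathbb E[\xi_u^{-2}\mid\mathcal F_J]\le\frac1{\kappa^2(\nu-2)}\le\frac Cq .$$

**Step 3: summing over configurations.** Set $\omega_x=\|\psi^x\Pi_{\mathcal U}^\perp\|$. For a fixed row vector $z$, the $n$ vectors $z\otimes e_b^\top$ are orthogonal and have length $\|z\|$. The squared lengths of their projections onto $\mathcal U^\perp$ therefore sum to at least $(n-r^\star)\|z\|^2$, and each length is at most $\|z\|$. It follows that
$$\sum_x\omega_x\ge(n-r^\star)A\ge nA/2,\qquad\sum_x\|\psi^x\|=nA.$$

Let $u_x=\psi^x\Pi_{\mathcal U}^\perp/\omega_x$, and let $\xi$ be the average of the $\xi_{u_x}$ with weights proportional to $\omega_x$. If $A=0$, or on the exceptional event of Step 2, set $\xi=\sqrt q$. Jensen's inequality gives $\mathbb E\xi^{-2}\le C/q$.

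Outside the exceptional event, when (4) holds for $\tilde Y$, Lemma 9 gives
$$\sum_x\|\psi^x\hat Y\hat V\|\ge nA\Big(\frac\xi2-C'\big(\delta\sqrt{\log N}\big)^{1/2}\Big).$$
By Markov's inequality for $\xi^{-2}$, with probability at least $1-C'\delta\sqrt{\log N}$,
$$\sum_x\|\psi^x\hat Y\hat V\|\ge nA\xi/4.\tag{6}$$

**Step 4: multiplying over the tree.** Set $\rho_k=n\xi_k/(4\zeta_k)$. By (1) and a union bound, with probability at least $0.995$ every non-root node is good and satisfies (6). On that event, (5) gives $a_k\ge\rho_k\prod_{w\in\mathcal C(k)}a_w$.

Let $w$ be the child of the root. As a row vector indexed by the root variable, $\hat p_{\rm TS}(x,\cdot)=\phi_w^xs_w\hat Z_w$. Multiplying by $\hat V_w$ and using (3), we get
$$n\sqrt N\,\|\hat p_{\rm TS}\|_1\ge\sum_x\|\psi_w^x\hat Y_w\hat V_w\|.\tag{7}$$
By (6) and $\zeta_w\ge1$, the right side is at least $\prod_k\rho_k$.

Finally, set $X_k=(nq_k/l_k)^{1/4}\rho_k^{-1/2}$. The Cauchy–Schwarz inequality gives $\mathbb EX_k\le C$. With probability at least $0.995$, the arithmetic mean of the $X_k$ is at most $200C$, and hence so is their geometric mean. This proves the theorem. ∎

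*Proof (of Corollary 8).* For $k<L$, the matrix $\hat U_k$ is square and $s_k/\sqrt n$ is orthogonal, so $a_{L-1}\ge1$. Steps 1–3 use the hypotheses only at the node considered. They apply to $L\le k\le d-L$, with $j_k=k+L$ and $q_k\ge0.9r$.

For $d-L<k<d$ we have $r_k=m_k$, so (3) gives $\phi_k^xs_k\hat Z_k=\psi_k^x\hat Z_k$ at good nodes. Since $W_{k-1}=\{k\}\cup W_k$ for these $k$, induction gives $\hat p_{\rm TS}(x,\cdot)=\phi^x_{d-L}s_{d-L}\hat Z_{d-L}$, now indexed by the last $L$ variables. Apply Step 4 with $w=d-L$ and with $\sqrt{Nnm_w}$ in place of $n\sqrt N$. ∎

## 5. Choice of sketch size

In this section $T$ is a path, $W_k=\{k+1\}$, and $l_k=\min(n^k,l)$ with $l\ge n$. Such sketches exist for every $l$. For instance, when $l\le n^2$, take all functions of $x_k$ together with $l-n$ further orthonormal functions of $(x_{k-1},x_k)$.

**Theorem 10.** (Sample complexity with a large left sketch) *Suppose $q_k\le q$ for all $k$, where $q\ge1$, and suppose $l\ge Cnq$. With probability at least $0.99$,*
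$$\|\hat p_{\rm TS}-p^\star\|_1\le C'd\sqrt{\log N/N}.$$

When $r_k^\star\le n/2$ and $q_k=q\ge4$, Theorems 6 and 10 match. The sample complexity is exponential for $l\le cnq$, and it is $O(d^2)$ up to logarithms for $l\ge Cnq$. In particular, for $n\ge C$, a left window of three sites makes every target rank between $r_k^\star$ and $n$ safe.

We first bound the global error by the quantities $a_k$, with $a_0=1$.

**Lemma 11.** *If the nodes $1,\dots,k-1$ are good, then*
$$\sum_x\|\psi_k^x\Pi_{\mathcal U_k}\|\le C'\Big(1+\varepsilon\sum_{j<k}a_j\Big).$$
*If all non-root nodes are good, then $\|\hat p_{\rm TS}-p^\star\|_1\le C'\varepsilon\sum_{j<d}a_j$.*

*Proof.* Let $P_k$ be the matrix with columns $\sum_{y_{\le k}}H_k(y)\,p^\star(y_{\le k},x_{>k})$, indexed by $x_{>k}$. Its rank is at most $r_k^\star$, and the columns of $Z_k^\star$ are sums of its columns. Its column space is therefore $\mathcal U_k$. The lengths of its columns sum to at most $C'$, so $\|vP_k\|_1\le C'\|v\Pi_{\mathcal U_k}\|$ for every $v$.

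Define $F_0=p^\star$ and $F_k(x_{\le k},\cdot)=\phi_k^xs_kP_k$. Then $F_{k-1}(x_{\le k},\cdot)=\psi_k^xP_k$. At a good node, $v=\phi_k^xs_k-\psi_k^x$ is orthogonal to the range of $\hat U_k$ by (3). Lemma 3 then gives $\|v\Pi_{\mathcal U_k}\|\le C'\varepsilon\|v\|$. Hence
$$\|F_k-F_{k-1}\|_1\le C'\varepsilon(a_k+a_{k-1}).$$
The first claim follows from
$$\sum_x\|\psi_k^x\Pi_{\mathcal U_k}\|\le C'\sum_x\|\psi_k^xZ_k^\star\|\le C'\|F_{k-1}\|_1.$$
The second follows because $(\hat p_{\rm TS}-F_{d-1})(x,\cdot)=\phi^x_{d-1}s_{d-1}(\hat Z_{d-1}-Z_{d-1}^\star)$. ∎

*Proof (of Theorem 10).* Construct $Y_k$ by Lemma 3(ii), with independent auxiliary randomness at each node. On the exceptional event of Lemma 3(ii), declare the node not good and let $Y_k$ be an independent regular matrix. Let $\mathcal F_k$ be generated by $\mathcal F_{[k]}$ and the auxiliary randomness at nodes below $k$. Then $\psi_k^x$ is $\mathcal F_k$-measurable, and $Y_k$ is regular given $\mathcal F_k$.

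Let $\alpha_k$ be the expectation of $a_k$ times the indicator that nodes $1,\dots,k$ are good. For the boundedly many $k$ with $n^k<l$, the matrix $s_k$ is square. There (2) gives $\|M_k\|\le C'$, and so $\alpha_k\le C'$.

At any other good node, Lemma 5 gives
$$a_k\le C'\Big(1+\frac{\|Y_k\|}{\mu_k}\Big)\sum_x\|\psi_k^x\Pi_{\mathcal U_k}\|+\frac1{\mu_k}\sum_x\|\psi_k^xY_k\hat V_k\|+C'\delta\sqrt{\log N}\,(1+\mu_k^{-2})a_{k-1}.$$
To bound the middle term, note that for every row vector $z$,
$$\sum_{b=1}^n\|(z\otimes e_b^\top)Y_k\hat V_k\|\le\sqrt n\,\|(z\otimes I_n)Y_k\hat V_k\|_F\le\sqrt{nq}\,\|(z\otimes I_n)Y_k\|.$$
The last expression does not involve $\hat V_k$. By Lemma 4(i), Lemma 4(iii) and the Cauchy–Schwarz inequality, the middle term has conditional expectation at most $C\sqrt{nq/l}\,a_{k-1}\le a_{k-1}/4$.

The last term has conditional expectation at most $a_{k-1}/4$ by (1). Applying Lemma 11 to the first term, we obtain
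$$\alpha_k\le\tfrac12\alpha_{k-1}+C'\Big(1+\varepsilon d\max_{j<k}\alpha_j\Big).$$
By (1), $C'\varepsilon d\le1/4$, so the $\alpha_k$ are bounded independently of $k$ and $d$. All non-root nodes are good with probability at least $0.995$. Lemma 11 and Markov's inequality complete the proof. ∎

## 6. Case study: the uniform distribution

### 6.1. Explicit thresholds

We keep the setting of Section 5 and let $p^\star$ be uniform. Assume that the entries of $S_k$ are orthonormal under $p^\star$ and that the first entry is the constant 1. After a rotation, the Markov sketch function is of this form, with $l=n$.

Take $r_k=1+q$ with $1\le q\le n-1$. Write $h(\nu)=\mathbb E\log\chi_\nu^2$. The standard digamma bounds give $\log(\nu-1)<h(\nu)<\log\nu$. For independent standard normal variables $g_b$ and an independent $\chi_{n-1}$, define
$$\rho=\frac{|g_1|+\dots+|g_n|}{\sqrt n\,\chi_{n-1}},\qquad\lambda_n=\mathbb E\log\rho .$$

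**Theorem 12.** (Thresholds for the uniform distribution) *Fix $n,l,q,B$, and let $d\to\infty$ with $N\ge d^{40}$.*

(i) *Let $\lambda=\frac12(\log n+h(q)-h(l))$, which is positive whenever $l\le n(q-1)$. With probability tending to one,*
$$\|\hat p_{\rm TS}\|_1\ge N^{-1/2}e^{(\lambda-o(1))d}.\tag{8}$$

(ii) *If $l\ge(n+1)q+2$, then $\|\hat p_{\rm TS}-p^\star\|_1\to0$ in probability.*

(iii) *For the Markov sketch function with $q=1$, the bound (8) holds with $\lambda=\lambda_n$. Conversely, $\|\hat p_{\rm TS}-p^\star\|_1\to0$ in probability in each of the following cases:*

- *$\lambda_n<0$ and $N\ge d^{C'}$;*
- *$\lambda_n>0$ and $N\ge e^{(2\lambda_n+t)d}$ for a fixed $t>0$.*

**Lemma 13.** *One has $\lambda_n>0$ for $n=2,3,4$ and $\lambda_n<0$ for $n\ge5$. Moreover, $\lambda_2=2\mathrm G/\pi$.*

Lemma 13 is proved in Appendix B. Together, these statements determine whether the Markov sketch function has polynomial sample complexity for each target rank above the true rank 1.

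| Target rank | $n\le4$ | $n\ge5$ |
|---|---|---|
| $r=2$ | $e^{(2\lambda_n+o(1))d}$ | polynomial |
| $3\le r\le n$ | at least exponential | at least exponential |

### 6.2. Proof of Theorem 12

**Step 1: reduction to independent matrices.** Here $\mathcal U_k$ is spanned by $u^\star=e_1\otimes\mathbf 1/\sqrt n$, where the first factor is the scalar 1 if $k=1$. We have $s_ks_k^\top=nI$ and $s_k^\top e_1=\sqrt n\,u^\star$. Hence
$$M_k^\star=u^\star e_1^\top/\sqrt n,\qquad M_k^\star s_k=\Pi_{\mathcal U_k},\qquad Qs_kY_k=s_kY_k.$$

Use the coupling from the proof of Theorem 10. By (12) in Appendix A, the conditional covariance of $Y_k$ is within $C'\varepsilon$ of the identity, outside an event of probability $C'/N$. Whitening thus changes $Y_k$ by at most $C'\delta$ when (4) holds. We may therefore take $Y_k$ to be standard Gaussian on $\mathcal U_k^\perp\otimes\mathcal V_k^\perp$ and independent of $\mathcal F_k$.

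With probability $1-O(1/d)$, every non-root node is good and satisfies
$$\|Y_k\|\le d,\qquad\mu_k\ge d^{-2},\qquad\sigma_q(Y_k)-\sigma_{q+1}(Y_k)\ge d^{-2}.$$
The last bound holds because the joint density of the $n-1$ nonzero singular values is at most a polynomial times a Gaussian density [15].

Let $V_k$ consist of the first $q$ right singular vectors of $Y_k$, and set
$$J_k=Y_kV_k(s_kY_kV_k)^\dagger.$$
By Wedin's theorem [14], $\hat V_k$ is within $C'\delta d^2$ of $V_k$, up to a rotation. Lemma 5 and the pseudoinverse bound (13) in Appendix A give, for large $d$,
$$\|M_k-M_k^\star-J_k\|\le\eta:=C'd^8\delta\sqrt{\log N}\le d^{-10},\qquad\|J_k\|\le d^3 .$$

The matrix $J_k$ depends only on the range of $Y_kV_k$, which is a uniformly distributed subspace of $\mathcal U_k^\perp$. Using further auxiliary randomness, we can write $J_k=\Gamma(s_k\Gamma)^\dagger$. Here $\Gamma$ is independent of $\mathcal F_k$ and has $q$ independent standard Gaussian columns in $\mathcal U_k^\perp$.

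**Step 2: the law of one step.** Let $u\in\mathcal U_k^\perp$ be a unit row vector, and set $y=u\Gamma$. Let $E$ be the intersection of the row space of $s_k$ with $\mathcal U_k^\perp$, which has dimension $l_k-1$. Then
$$n\|uJ_k\|^2=y(\Gamma^\top\Pi_E\Gamma)^{-1}y^\top .$$
If $\Sigma$ is a standard $q\times q$ Wishart matrix with $\nu\ge q$ degrees of freedom, independent of $y$, then $y\Sigma^{-1}y^\top$ has the law of $\chi_q^2/\chi^2_{\nu-q+1}$, with independent numerator and denominator [15, Theorem 3.2.12].

Enlarging $E$ to $E+\mathbb Ru$, and adding independent rows if needed, gives $\Gamma^\top\Pi_E\Gamma\preceq y^\top y+\Sigma$ with $\nu=l-1$. If $l_k=l\ge q+2$, shrinking $E$ inside $u^\perp$ gives $\Gamma^\top\Pi_E\Gamma\succeq\Sigma$ with $\nu=l-2$. By the Sherman–Morrison formula, in stochastic order,
$$\Theta:=\Big(\frac{n\chi_q^2}{\chi_q^2+\chi_{l-q}^2}\Big)^{1/2}\ \le\ n\|uJ_k\|\ \le\ \frac{\sqrt n\,\chi_q}{\chi_{l-q-1}},\tag{9}$$
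where the upper bound requires $l_k=l\ge q+2$.

**Step 3: the recursion.** Write $\phi_k^x=\tau_k^xe_1^\top+z_k^x$ with $z_k^x\perp e_1$, starting from $\tau_0=1$ and $z_0=0$. Set
$$a_k^\parallel=\sum_x|\tau_k^x|,\quad a_k^\perp=\sum_x\|z_k^x\|,\quad\beta_k=\sum_x\|\psi_k^xJ_k\|,\quad\Omega_k=\frac1n\sum_x\|\psi_k^x\Pi_{\mathcal U_k}^\perp\| .$$
On the event of Step 1,
$$|a_k^\parallel-a_{k-1}^\parallel|\le n\eta a_{k-1},\qquad\sum_x\|z_k^x-\psi_k^xJ_k\|\le n\eta a_{k-1}.\tag{10}$$
Since $\|\psi_k^x\Pi_{\mathcal U_k}^\perp\|^2=(1-1/n)(\tau_{k-1}^x)^2+\|z_{k-1}^x\|^2$, we also have
$$\max(a_{k-1}^\perp,\,a_{k-1}/2)\le\Omega_k\le a_{k-1}.$$

Write $\beta_k=\theta_k\Omega_k$, where $\theta_k$ is an average of variables $n\|uJ_k\|$ with $\mathcal F_k$-measurable weights and directions. By (9) and Jensen's inequality,
$$\mathbb E[\theta_k^{-t}\mid\mathcal F_k]\le\mathbb E\Theta^{-t}<\infty\qquad(0<t<1).\tag{11}$$
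Taking $t=1/2$ shows that all $\theta_k\ge d^{-4}$ with probability $1-O(1/d)$. Add this requirement to the event of Step 1. Then $\eta a_{k-1}\le2d^{-6}\beta_k$, and so $|a_k^\perp-\beta_k|\le\beta_k/d$.

**Step 4: proof of (i).** We have $\beta_1\ge d^{-4}/2$ and $\beta_k\ge(1-1/d)\theta_k\beta_{k-1}$. Iterate (11), apply Markov's inequality, and let $t$ be small. Since $\mathbb E\log\Theta=\lambda$, this gives $\beta_{d-1}\ge e^{(\lambda-o(1))d}$ with probability tending to one. Because $\|\psi J_k\|\le\|\psi Y_kV_k\|/\mu_k$, inequality (7) yields
$$n\sqrt N\,\|\hat p_{\rm TS}\|_1\ge d^{-2}\beta_{d-1}-n\eta a_{d-2}\ge d^{-3}\beta_{d-1}.$$
This proves (8). The sign of $\lambda$ follows from the bounds on $h$.

**Step 5: proof of (ii).** One has $\mathbb E\chi_\nu^{-1}=1/\mathbb E\chi_{\nu-1}$. Splitting a Gaussian vector into $n$ blocks and applying the Cauchy–Schwarz inequality gives $\mathbb E\chi_{nq}>\sqrt n\,\mathbb E\chi_q$. Since $l-q-2\ge nq$,
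$$\gamma:=\sqrt n\,\mathbb E\chi_q/\mathbb E\chi_{l-q-2}<1 .$$
When $l_k=l$, (9) gives $\mathbb E[\beta_k\mid\mathcal F_k]\le\gamma(a^\perp_{k-1}+a^\parallel_{k-1})$. The earlier nodes contribute a constant, as in Theorem 10.

Take expectations on the event that the requirements of Step 1 hold up to node $k$. Since $d\eta\to0$, induction with (10) bounds the expectation of $a_k^\parallel$ by 2 and that of $a_k^\perp$ by $C'$. Lemma 11 and Markov's inequality give (ii).

**Step 6: proof of (iii).** Now $q=1$, and the row space of $s_k$ is $e_1\otimes\mathbb R^n$. For $k\ge2$, write
$$\Gamma=e_1\otimes\Gamma_0+\sum_{b=1}^n\Gamma_b\otimes e_b,$$
with independent standard Gaussian vectors $\Gamma_0\in\mathbf 1^\perp$ and $\Gamma_b\in e_1^\perp$. With $v_k=s_k\Gamma/\|s_k\Gamma\|$, we have
$$\big((\tau e_1^\top+z)\otimes e_b^\top\big)J_k=\frac{\tau\Gamma_0(b)+z\Gamma_b}{\sqrt n\,\|\Gamma_0\|}\,v_k^\top .$$
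Given $\Gamma_0$, the numerators are independent shifted Gaussians. The sum over $b$ of the lengths of these vectors therefore stochastically dominates $\|z\|\rho$. By Jensen's inequality, (11) holds with $\beta_k/a^\perp_{k-1}$ in place of $\theta_k$ and $\rho$ in place of $\Theta$. Here the ratio is read as $\infty$ if its denominator vanishes. Step 4 now gives (8) with $\lambda=\lambda_n$.

For the converse, set $\rho_k=\sum_b|v_{k-1}^\top\Gamma_b|/(\sqrt n\,\|\Gamma_0\|)$. These are independent copies of $\rho$. By (10), the vectors $z_{k-1}^x$ are multiples of $v_{k-1}^\top$, up to a total error of $2nd^{-6}\beta_{k-1}$. Since $\|J_k\|\le d^3$,
$$\beta_k\le(\rho_k+1/d)\,\beta_{k-1}+a_{k-1}^\parallel,\qquad\beta_1\le1 .$$

Fix $\lambda'\ge0$ with $\lambda'>\lambda_n$. For a small fixed $\kappa>0$ and large $d$, we have $\mathbb E(\rho+1/d)^\kappa\le e^{\kappa\lambda'}$. By Markov's inequality and a union bound, with probability $1-O(1/d)$, every product of consecutive factors $\rho_k+1/d$ is at most $\Lambda=d^{3/\kappa}e^{\lambda'd}$.

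If $\eta d^2\Lambda\to0$, induction with (10) gives $a_k^\parallel\le2$, $\beta_k\le2d\Lambda$ and $a_k\le6d\Lambda$. Lemma 11 then bounds the error by $C'\varepsilon d^2\Lambda$, which tends to zero. Take $\lambda'=0$ when $\lambda_n<0$, and $\lambda'=\lambda_n+t/4$ when $\lambda_n>0$. ∎

## 7. Conclusion

In TTNS-Sketch, an upper bound on the rank is not a safe substitute for the rank. Unless the excess singular directions are removed, for instance by the thresholding proposed in [1], the left sketch needs of order $n$ functions for each of them. On a path, that many also suffice.

Our upper bounds are limited to paths with a one-site right sketch, and we have not determined the critical sketch size at branching nodes. The lower bounds concern the output of the algorithm before any clipping or renormalization. The exponent 40 in Theorem 12 has not been optimized.

## Appendix A. Proof of Lemmas 3–5

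*Proof (of Lemma 3).* We use Zaitsev's theorem [13] in its coupling form. For each $t>0$, a sum of independent centered vectors in $\mathbb R^D$, each of length at most $b$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $t$ with probability at most $C_D\exp(-t/(C_Db))$.

Given $\mathcal F_J$, the matrix $R$ is its conditional mean plus such a sum, with $b=C'/\sqrt N$. Taking $t=C'\delta$ gives $\|R-R^J\|_F\le C'\delta$, except with probability $C'/N$. Hoeffding's inequality gives $\|R\|_F\le C'\sqrt{\log N}$, except with probability $C'/N$.

Write $E=\hat Z-Z^\star$, and let $\sigma'\ge c'$ be the smallest nonzero singular value of $Z^\star$. Let $P_1$ and $P_2$ project onto the complements of the first $r^\star$ left and right singular vectors of $\hat Z$. Weyl's inequality gives $\|P_1\hat Z\|\le\|E\|$, and so $\|P_1Z^\star\|\le2\|E\|$. Since the projections have equal rank, $\|P_1-\Pi_{\mathcal U}^\perp\|\le2\|E\|/\sigma'$. The same bounds hold on the right. Now
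$$\hat Z-[\hat Z]_{r^\star}=P_1\hat ZP_2=P_1EP_2+(P_1Z^\star)(Z^\star)^\dagger(Z^\star P_2).$$
This is within $8\|E\|^2/\sigma'$ of $\Pi_{\mathcal U}^\perp E\,\Pi_{\mathcal V}^\perp$, which proves (4) and the claim about the projections.

Let $D\in\mathcal U^\perp\otimes\mathcal V^\perp$. For (i), $\langle D,Z^\star\rangle=0$ gives
$$\operatorname{Var}\langle D,Y\rangle=nm\,\mathbb E(H^\top DT)^2.$$
Given $x_{\mathcal L(k)\cup k}$, each value of $x_W$ has probability between $K^{-L}/m$ and $K^L/m$. By Condition 2, the variance lies between $K^{-L-1}\|D\|_F^2$ and $K^{L+1}\|D\|_F^2$.

For (ii), the marginal matrix $p^\star(x_{\le k};x_{k+1})$ has rank at most $r^\star$, and its row space contains $\mathcal V$. Its row space is thus $\mathcal V$, so $\mathbb E[T\mid x_{\le k}]\in\mathcal V$. Hence $Y$ is conditionally centered, and
$$\operatorname{Var}(\langle D,Y\rangle\mid\mathcal F_J)=\frac{n^2}N\sum_{i=1}^N\sum_{b=1}^np^\star\big(x_{k+1}=b\mid y^{(i)}_{\le k}\big)\big(H(y^{(i)})^\top De_b\big)^2.\tag{12}$$
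By Hoeffding's inequality, the sample mean of $HH^\top$ is within $C'\varepsilon$ of its expectation, except with probability $C'/N$. Conditions 1–2 then give regularity. ∎

*Proof (of Lemma 4).* (i) The covariance of $AY$ is at most $C\|A\|^2I$. Adding an independent centered Gaussian matrix turns $AY$ into $\sqrt C\|A\|G$, where $G$ is a standard $j\times m$ Gaussian matrix. Apply Jensen's inequality and the standard bound $(\mathbb E\|G\|^4)^{1/4}\le C(\sqrt j+\sqrt m)$ [16].

(ii) View $X=QsY$ as an $(l-r^\star)\times(m-r^\star)$ matrix, using orthonormal bases of $(s\mathcal U)^\perp$ and $\mathcal V^\perp$. The matrix $s^\top$ maps $(s\mathcal U)^\perp$ into $\mathcal U^\perp$, so (2) shows that the covariance of $X$ is at least $cnI$. In law, $X$ is therefore $\sqrt{cn}\,G$ plus an independent matrix.

Condition on that matrix and on all columns but one. Since $m\le l$, the distance from the remaining column to the span of the others is at least the absolute value of a normal variable of variance $cn$. The least of these distances is at most $\sqrt m\,\mu$, so a union bound gives (ii).

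(iii) By (i), $\mathbb P[\|X\|>\sqrt{nl}/t]\le Ct^4$. For a fixed unit vector $v$, the length $\|Xv\|$ stochastically dominates $\sqrt{cn}\,\chi_{l-r^\star}$. Since $l-r^\star\ge l/2\ge6m$, for $t\le c$ we have
$$\mathbb P\big[\|Xv\|\le2t\sqrt{nl}\big]\le(Ct)^{6m}.$$
The unit sphere of $\mathcal V^\perp$ has a $t^2$-net with at most $(3/t^2)^m$ points. Hence, for $t\le c$,
$$\mathbb P\big[\mu\le t\sqrt{nl}\big]\le Ct^4+(3C^6t^4)^m\le Ct^4 .$$
Integrating this tail bound gives (iii). ∎

*Proof (of Lemma 5).* For matrices $A_1,A_2$ of full column rank, Wedin's bound [14] states that
$$\|A_1^\dagger-A_2^\dagger\|\le\sqrt2\,\|A_1^\dagger\|\,\|A_2^\dagger\|\,\|A_1-A_2\|.\tag{13}$$
Let $\hat U_0$ consist of the first $r^\star$ columns of $\hat U$. Set $M_0=\hat U_0(s\hat U_0)^\dagger$, and let $\hat Q$ project onto the complement of the range of $s\hat U_0$. By Lemma 3, Condition 3 and (13), $s\hat U_0$ has full column rank, and $M_0$ and $\hat Q$ are within $C'\varepsilon$ of $M^\star$ and $Q$.

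Set $X=\hat Y\hat V$. By (4), $\|\hat QsX-QsY\hat V\|\le C'\delta$. Since $\|\Pi_{\mathcal V}\hat V\|\le C'\varepsilon$, the smallest singular value of $QsY\hat V$ is at least $\mu/2$. At a good node, that of $\hat QsX$ is then at least $\mu/4$.

It follows that $s[\hat U_0,X]$ has rank $r$. Hence $[\hat U_0,X]$ and $\hat U$ have the same range, and $s\hat U$ has full column rank. Moreover,
$$M=M_0+(I-M_0s)X(\hat QsX)^\dagger,$$
because both sides send $s\hat U_0$ to $\hat U_0$, send $sX$ to $X$, and vanish on the complement of the range of $s\hat U$.

The factor $(I-M_0s)X$ has norm at most $C'\sqrt{\log N}$ and is within $C'\delta$ of $(I-M^\star s)Y\hat V$. By (13), $(\hat QsX)^\dagger$ is within $C'\delta\mu^{-2}$ of $(QsY\hat V)^\dagger$. Combining these bounds proves the lemma. ∎

## Appendix B. Proof of Lemma 13

For $n=2$, a rotation by $\pi/4$ shows that $\rho$ has the law of $\max(|g_1|,|g_2|)/|g_0|$. Since $g_2/g_1$ is a Cauchy variable,
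$$\lambda_2=\mathbb E\log\max(1,|g_2/g_1|)=\frac2\pi\int_1^\infty\frac{\log t}{1+t^2}\,dt=\frac{2\mathrm G}\pi .$$

For general $n$, set $X=\|g\|_1^2/(n\|g\|^2)\in[1/n,1]$. This variable is independent of $\|g\|$, so
$$2\lambda_n=h(n)-h(n-1)+\mathbb E\log X,\qquad\mathbb EX=\frac1n+\Big(1-\frac1n\Big)\frac2\pi .$$
By concavity of the digamma function, $h(n)-h(n-1)$ decreases with $n$. Its values at $n=3,4,5$ are $2-2\log2$, $2\log2-1$ and $\frac53-2\log2$.

For $n\ge5$, Jensen's inequality and monotonicity give
$$2\lambda_n\le\tfrac53-2\log2+\log\Big(\frac15+\frac8{5\pi}\Big)<0.281-0.343<0 .$$

For $n=3$, the logarithm lies above its chord on $[1/3,1]$. Thus $\mathbb E\log X\ge-(1-2/\pi)\log3>-0.4$, and $2\lambda_3>0.61-0.4>0$.

For $n=4$, expanding the fourth power gives $\mathbb E\|g\|_1^4=48+480/\pi+96/\pi^2$, and $\mathbb EX^2$ is this number divided by $384$. Hence
$$\operatorname{Var}X/(\mathbb EX)^2<0.036,\qquad\log\mathbb EX>-0.319.$$
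The function $\log t-(t-1)+(t-1)^2$ has derivative $(t-1)(2-1/t)$, is positive at $t=1/3$, and vanishes at $t=1$. It is therefore nonnegative for $t\ge1/3$. Applying this to $t=X/\mathbb EX>1/3$ gives $\mathbb E\log X>-0.355$. So $2\lambda_4>0.386-0.355>0$. ∎
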